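# Exact Minimax Rates under Besov IPM Losses for Unbounded Densities and Unbounded Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the minimax risk of estimating a density in a Besov ball under a Besov integral probability metric (IPM). The result holds on a cube and on all of $\mathbb R^D$, for every positive density smoothness, every nonnegative discriminator smoothness, and all integrability and fine indices in $[1,\infty]$. The bounds of Uppal, Singh and Póczos cover sufficiently smooth, compactly supported densities and leave a logarithmic gap. Removing their restrictions produces three further polynomial regimes. We also find the exact rate on every boundary between regimes. There the fine indices matter, and in one case the rate is $\sqrt{\log\log n/n}$.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent draws from an unknown density $f$ in a class $\mathcal P$. We measure the error of an estimate $\hat f$ by the IPM
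$$d_{\mathcal F}(f,\hat f)=\sup_{h\in\mathcal F}\Big|\int h\,(f-\hat f)\Big|,$$
where $\mathcal P$ and $\mathcal F$ are balls in $B^{\sigma_g}_{p_g,q_g}$ and $B^{\sigma_d}_{p_d,q_d}$.

Uppal, Singh and Póczos [1] showed that the minimax risk has a parametric, a dense and a sparse regime. Their bounds match up to powers of $\log n$ when $\sigma_g\ge D/p_g$ and $p_d'>p_g$. Their proof of the upper bound also takes the densities to be supported in a fixed cube. There are two reasons to go further.

1. The assumptions exclude densities with power singularities and densities with tails. Weak losses remain meaningful for both, and we show that both can change the exponent of the rate.
2. The indices $q_g$ and $q_d$ are absent from the rates in [1], whose authors suggest that they may be needed to close the logarithmic gap. We identify exactly when and how they enter.

## 2 Set up and Notation

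We write $p'$ for the conjugate exponent of $p$, and $x_+=\max(x,0)$. Constants in $\lesssim$ and $\asymp$ may depend on the classes and on the wavelet basis. They never depend on $n$, on the resolution level, or on $f\in\mathcal P$. Throughout, $n$ is sufficiently large.

### 2.1 Multiresolution Approximation and Besov Spaces

Fix a compactly supported, $r_0$-regular orthonormal wavelet basis of $L^2(\mathbb R^D)$, with integer $r_0>\max(\sigma_g,\sigma_d)$ [23]. Its mother wavelets $\psi_e$ are continuous and orthogonal to polynomials of degree less than $r_0$.

Put $N_j=2^{jD}$. For $j\ge0$, let $\Lambda_j$ index the functions $\psi_\lambda(x)=\psi_e(2^jx-k)$, $k\in\mathbb Z^D$. We include the translates of the father wavelet in $\Lambda_0$. Thus the functions $N_j^{1/2}\psi_\lambda$ form the orthonormal basis. Each $\psi_\lambda$ is supported in $S_\lambda=2^{-j}(k+[-s_0,s_0]^D)$ for a fixed integer $s_0$.

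Write $\theta_\lambda(f)=\int f\psi_\lambda$ and $\theta_j=(\theta_\lambda)_{\lambda\in\Lambda_j}$, and define
$$\|\theta\|_{\beta,p,q}=\big\|(N_j^\beta\|\theta_j\|_p)_{j\ge0}\big\|_q,\qquad \|f\|_{B^\sigma_{p,q}}=\|\theta(f)\|_{\sigma/D+1-1/p,\,p,\,q}.$$
This norm is equivalent to the one in [1].

### 2.2 Formal Problem Statement

Fix $\sigma_g>0$, $\sigma_d\ge0$ and $p_g,q_g,p_d,q_d\in[1,\infty]$. The sample space $\mathcal X$ is either a cube $[-T,T]^D$ or $\mathbb R^D$.

Let $\mathcal P$ consist of the densities supported in $\mathcal X$ with $\|f\|_{B^{\sigma_g}_{p_g,q_g}}\le L$. To exclude degenerate classes, we assume that some $f_*\in\mathcal P$ has norm strictly less than $L$. Let $\mathcal F$ consist of the bounded measurable functions in the unit ball of $B^{\sigma_d}_{p_d,q_d}$. The minimax risk is
$$\mathfrak M_n=\inf_{\hat f}\sup_{f\in\mathcal P}\mathbb E_f\,d_{\mathcal F}(f,\hat f).$$

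We use the abbreviations
$$a=\sigma_g/D,\quad b=\sigma_d/D,\quad p=p_g,\quad q=q_g,\quad r=p_d',\quad u=q_d',\quad y=1/r,\quad \ell=\log n,$$
$$A=a+1-1/p,\qquad B=1-y-b,\qquad \kappa=(1-A)_+\in[0,1).$$
The condition $\sigma_g\ge D/p_g$ of [1] is $A\ge1$. Put $\|\cdot\|_g=\|\cdot\|_{A,p,q}$ and $\|\cdot\|_d=\|\cdot\|_{B,r,u}$. The norm defining $\mathcal P$ is $\|\theta(f)\|_g$, and by duality (Appendix A),
$$d_{\mathcal F}(f,\hat f)=\|\theta(f-\hat f)\|_d.\tag{1}$$

## 3 Related Work

**Estimation under $L^r$ losses.** The dense and sparse regimes for compactly supported Besov densities are due to Donoho, Johnstone, Kerkyacharian and Picard [3]. The same authors studied Besov losses in the Gaussian sequence model [4], where the logarithmic exponent of our Case 2 below already appears. On unbounded domains there is a slower tail regime [5, 6], which Goldenshluger and Lepski [7] characterized up to logarithms for bounded densities on $\mathbb R^D$. Unbounded densities lead to another exponent, studied by Birgé [8], Sart [9], and Goldenshluger and Lepski [10]. Our polynomial exponents at $\sigma_d=0$ are therefore known.

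**Estimation under IPMs.** The closest work is [1]. Sobolev and Hölder IPMs are treated in [11, 12], Wasserstein losses in [13], and contaminated samples in [2]. Kloeckner [14] and Iyer and Venkatraman [15] bound the error of the empirical measure in dual smoothness norms. Under local privacy, Liu, Chang and Hu [16] find the exact dependence on $q_d$ at the critical smoothness, for $p_d=2$ and periodic Sobolev densities.

To our knowledge, the minimax rates in the three additional regimes are new for $\sigma_d>0$. So are the exact rates in Cases 3–7 below and the dependence of the sparse rate on $q_g$ at $\sigma_g=D/p_g$.

**Methods.** Our lower bounds build on the perturbations in [3, 7, 8]. The estimator combines minimum-distance estimation [18] with the optimal-recovery view of wavelet shrinkage [4, 19]. Lemma 4(i) is inspired by the weak-type estimates of Cohen, Dahmen, Daubechies and DeVore [20]. The slowly varying majorants we use are Tao's frequency envelopes [21].

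## 4 Main Results

Our contributions are the following.

1. We give the exact rate away from the boundaries between regimes, with no boundedness assumption, no required support restriction, and no relation between $p_g$ and $p_d$.
2. We give the exact rate on all boundaries, including the points where several regimes meet.

### 4.1 The Rate

Call the parameters *feasible* if $B<A$ and, when $\mathcal X=\mathbb R^D$, also $p_d<\infty$. The first condition reads $\sigma_g+\sigma_d>D(1/p_g+1/p_d-1)$.

Define $t>0$ and $z\in\mathbb R$ by
$$t=\frac{2(\sigma_g+\sigma_d)}{2\sigma_g+D},\qquad y=\frac{1-t}{p}+tz .$$
For $A\ge1$, put $\tilde n=n/\ell^{1+\chi}$, where $\chi=1-1/q$ if $A=1$ and $\chi=0$ if $A>1$. Let
$$S_n=\begin{cases}\tilde n^{-(A-B)/(2A-1)},&A\ge1\quad\text{(sparse)},\\ n^{-(A-B)/A},&A<1\quad\text{(spike)}.\end{cases}$$
Outside the seven critical cases listed below, set
$$R_n=\begin{cases}\max\{n^{-1/2},\ n^{-t/2},\ S_n\},&\mathcal X\text{ a cube},\\[4pt] \max\Big\{n^{-1/2},\ n^{-t/2},\ S_n,\ n^{-1/p_d},\ n^{-\frac{\sigma_g/p_d+\sigma_d/p_g'}{\sigma_g+D/p_g'}}\Big\},&\mathcal X=\mathbb R^D.\end{cases}\tag{2}$$
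The first two terms are the *parametric* and *dense* rates. The last two on $\mathbb R^D$ are the *diffuse* and *tail* rates. In the critical cases, which are mutually exclusive, $R_n$ is defined by the following table.

| Case | Conditions | $R_n$ |
|---|---|---|
| 1 | $b=\frac12$, $y>\frac\kappa2$; also $y\le\frac12$ if $\mathcal X=\mathbb R^D$ | $n^{-1/2}\ell^{1/u}$ |
| 2 | $A\ge1$, $z=0$; either $b=\frac12$, or $b<\frac12$ and $p<\infty$ | $\tilde n^{-t/2}\ell^{(1/u-(1-t)/q)_+}$ |
| 3 | $A<1$, $b<\frac12$, $z=\frac\kappa2$ | $n^{-t/2}\ell^{(1/u-(1-t/2)/q)_+}$ |
| 4 | $A<1$, $b=\frac12$, $y=\frac\kappa2$ | $n^{-1/2}\ell^{1/u+(\kappa-1/q)_+/2}$ |
| 5 | $A<1$, $B=\frac A2$, $y<\frac\kappa2$ | $\sqrt{\log\ell/n}$ if $q=u=\infty$; otherwise $n^{-1/2}\ell^{(1/u-1/(2q))_+}$ |
| 6 | $\mathcal X=\mathbb R^D$, $b<\frac12$, $z=\frac12$, $p\ne2$ | $n^{-t/2}\ell^{(1/u-(1-t)/q-t/2)_+}$ |
| 7 | $\mathcal X=\mathbb R^D$, $B=0$, $\frac12<y<1$, $p>1$ | $n^{-1/p_d}\ell^{1/u}$ |

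### 4.2 Minimax Rates over Besov Spaces

**Theorem 1 (Lower Bound).** *For feasible parameters, $\mathfrak M_n\gtrsim R_n$. For all other parameters, $\mathfrak M_n\gtrsim1$.*

**A clipped minimum-distance estimator.** Let $C_\psi=\sup_{j,x}\sum_{\lambda\in\Lambda_j}|\psi_\lambda(x)|$. Let $\mathcal D$ be the set of arrays $\Delta$ such that
$$\|\Delta\|_g\le2L,\qquad \sup_j\|\Delta_j\|_1\le2C_\psi,\qquad \Delta_\lambda=0\ \text{ if }S_\lambda\cap\mathcal X=\emptyset .$$
It contains $\theta(f-f')$ for all $f,f'\in\mathcal P$. With absolute values and minima taken coordinatewise, define
$$\Gamma(\xi)=\sup_{\Delta\in\mathcal D}\big\|\min(|\Delta|,|\xi|)\big\|_d .$$

Draw $\nu\sim\mathrm{Poisson}(n/2)$ independently of the data, and put $\hat\theta_\lambda=\frac2n\sum_{i\le\min(\nu,n)}\psi_\lambda(X_i)$. Fix an $L^1$-dense sequence $(f_k)$ in $\mathcal P$. Let $\hat f$ be its first element that minimizes $\Gamma(\hat\theta-\theta(f_k))$ to within $1/n$.

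**Theorem 2 (Upper Bound).** *For feasible parameters, $\sup_{f\in\mathcal P}\mathbb E_f\,d_{\mathcal F}(f,\hat f)\lesssim R_n$. Hence $\mathfrak M_n\asymp R_n$.*

Both $\mathcal P$ and the loss are convex. Averaging $\hat f$ over $\nu$ therefore gives a nonrandomized estimator in $\mathcal P$ with the same guarantee.

## 5 Discussion of Results

**Role of the density smoothness.** When $\sigma_g<D/p_g$, a density can place mass $1/n$ on a set of volume much smaller than $1/n$. The sample misses this spike with constant probability, which gives the spike rate. At $\sigma_g=D/p_g$, a density can have height $\ell^{1-1/q_g}$ on a set of polynomially small volume. This raises the local noise and explains the exponent $\chi$.

**Role of the support.** The diffuse rate is that of learning an arbitrary discrete distribution in $l^r$, $r\le2$ [17]. No amount of discriminator smoothness removes it. The tail rate already matters for standard losses. For Hölder densities and the Hilbert–Sobolev IPM with $\sigma_d<D/2$, the rate is $n^{-(\sigma_g+\sigma_d)/(2\sigma_g+D)}$ on a cube, but $n^{-(\sigma_g+2\sigma_d)/(2\sigma_g+2D)}$ on $\mathbb R^D$.

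**Role of the fine indices.** Outside the critical cases, $R_n$ does not depend on $q_d$. It is then the exact rate for every loss lying between those with $q_d=1$ and $q_d=\infty$, including $L^r$ losses and Sobolev IPMs.

In the critical cases, the factor $\sqrt{\log n}$ in the upper bound of [1] does not always suffice. For example, Case 1 with $q_d=\infty$ has rate $n^{-1/2}\log n$.

The iterated logarithm occurs, for instance, when $D=1$, the densities lie in $B^{1/2}_{1,\infty}$, and the discriminators lie in $B^{3/4}_{1,1}$. A singularity $|x|^{-1/2}$ creates about $\log n$ equally noisy scales, and the loss takes their maximum. The standardized empirical process behaves in the same way [22].

**Conclusions.** Theorems 1 and 2 give the order of the minimax risk for every choice of parameters in Section 2.2. The estimator uses those parameters, and we make no claim about its computational cost. We do not address adaptation or sharp constants.

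## Appendix A. Technical Definitions and Notation

The sets $S_\lambda$, $\lambda\in\Lambda_j$, split into a bounded number $C_0$ of families of disjoint sets. In particular, they have bounded overlap.

The partial wavelet sums of any $v\in L^1$ converge in $L^1$. So for bounded $h$,
$$\int hv=\sum_jN_j\langle\theta_j(h),\theta_j(v)\rangle .$$
Hölder's inequality gives "$\le$" in (1). Testing against finite wavelet sums gives "$\ge$", also for estimates that are measures.

We repeatedly use the interpolation inequality
$$\|v\|_{1/x}\le\|v\|_{1/x_0}^{1-s}\|v\|_{1/x_1}^{s},\qquad x=(1-s)x_0+sx_1,\quad 0\le s\le1.\tag{3}$$
The definitions of $t$ and $z$ give $(y,B)=(1-t)(1/p,A)+t(z,\frac12-z)$, and $t<1$ exactly when $b<\frac12$. Hence, for positive $N,K,\delta$,
$$N^BK^{1/r}\delta=(N^AK^{1/p}\delta)^{1-t}\,(N^{1/2-z}K^z\delta)^t.\tag{4}$$

The *$\epsilon$-envelope* of a nonzero, nonnegative sequence $c$ is $\bar c_j=\sup_ic_i2^{-\epsilon|i-j|}$. It majorizes $c$, its consecutive ratios lie in $[2^{-\epsilon},2^\epsilon]$, and $\|\bar c\|_v\le C_\epsilon\|c\|_v$ for $1\le v\le\infty$.

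Call a positive monotone sequence *lacunary* if its consecutive ratios are bounded away from 1. If $(x_i)$ and $(x'_j)$ are lacunary, the matrix $\min(x_i/x'_j,x'_j/x_i)^\epsilon$ has bounded row and column sums. By Schur's test, it is bounded on every $l^v$.

Let $P$ have density $f\in\mathcal P$, and put $m_\lambda=P(S_\lambda)$.

**Lemma 3 (Local Masses).**

*(i) For $1\le w<1/\kappa$, $\|m_j\|_w\lesssim N_j^{1/w-1}$.*

*(ii) If $A\ge1$, then $\|m_j\|_\infty\lesssim(j+1)^\chi/N_j$.*

*(iii) If $A<1$, then $\|m_j\|_{1/\kappa}\lesssim(j+1)^{(\kappa-1/q)_+}N_j^{-A}$, and $\|m\|_{A,w,q}\lesssim1$ for $1/\kappa<w<\infty$.*

*Proof.* For $i\in\mathbb Z$, let $H_i=N_i\sup\{P(U):|U|\le1/N_i\}$. Clearly $H_i\le N_i$.

Put $c_j=N_j^A\|\theta_j(f)\|_p$. The level-$j$ part of $f$ has supremum norm $\lesssim c_jN_j^{1-A}$ and $L^p$ norm $\lesssim c_jN_j^{-a}$. Integrate over $U$, using the first bound for $j\le i$ and the second for $j>i$. For $i\ge0$ this gives
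$$H_i\lesssim\sum_{j\le i}c_jN_j^{1-A}+N_i^{1-A}\sum_{j>i}c_j(N_j/N_i)^{-a}.$$
If $A\ge1$, then $H_i\lesssim(i+1)^\chi$ for $i\ge0$. If $A<1$, then
$$H_i=\alpha_iN_i^\kappa\quad\text{with}\quad\|\alpha\|_{l^q(\mathbb Z)}\lesssim1,\tag{5}$$
where for $i<0$ we used $\alpha_i\le N_i^A$.

For $i\le j$, any $N_j/N_i$ of the sets $S_\lambda$, $\lambda\in\Lambda_j$, have a union of volume $\lesssim1/N_i$. By bounded overlap, their masses sum to $\lesssim H_i/N_i$. Ranking the entries of $m_j$ in decreasing order, we obtain
$$\text{entries of rank in }[N_j/N_i,\ N_j/N_{i-1})\text{ are }\lesssim H_i/N_j\qquad(-\infty<i\le j).\tag{6}$$
Taking $i=j$ proves (ii). Moreover,
$$N_j^{1-1/w}\|m_j\|_w\lesssim\big\|(N_i^{-1/w}H_i)_{i\le j}\big\|_w .$$
The right side is bounded for $1<w<1/\kappa$. The case $w=1$ of (i) is bounded overlap.

Let $A<1$. For $w=1/\kappa$, the right side is $\|(\alpha_i)_{i\le j}\|_{1/\kappa}\lesssim(j+1)^{(\kappa-1/q)_+}$. For $w>1/\kappa$, we get $N_j^A\|m_j\|_w\lesssim\sum_{i\le j}\alpha_i(N_i/N_j)^{\kappa-1/w}$, which is bounded in $l^q$. ∎

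The next lemma limits how often the same mass can be near a prescribed size at different levels.

**Lemma 4 (Packing).** *Fix $\epsilon>0$ and $0<\eta\le1$, and put $W(x)=\min(x,1/x)^\eta$. For positive $s_0,\dots,s_J$, let*
$$\mu_j=N_j^{1-1/w}\Big(\sum_{\lambda\in\Lambda_j}m_\lambda^w\,W(m_\lambda/s_j)\Big)^{1/w}.$$
*The following bounds are uniform in $J$ and $(s_j)$.*

*(i) Let $w=1$. If $s_{j+1}\ge2^\epsilon s_j$ for all $j$, or $s_{j+1}\le2^{-D-\epsilon}s_j$ for all $j$, then $\|\mu\|_1\lesssim1$.*

*(ii) Let $A<1$ and $w=1/\kappa$. If $s_{j+1}\ge2^{\epsilon-D}s_j$ for all $j$, then $\|\mu\|_q\lesssim1$.*

*Proof.* The function $x\mapsto x^wW(x/s)$ is nondecreasing, and doubling $x$ multiplies it by at most a constant.

(i) Each $S_\lambda$ is a union of boundedly many dyadic cubes of side $2^{-j}$. Let $X\sim P$, let $I_j(X)$ be the dyadic cube of that side containing $X$, and put $Z_j=s_j/P(I_j(X))$. Then $\mu_j\lesssim\mathbb EW(Z_j)$.

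Under the first hypothesis, $Z_{j+1}\ge2^\epsilon Z_j$, so $\sum_jW(Z_j)\lesssim1$ pointwise.

Under the second, $\mathbb E[Z_{j+1}\mid I_j(X)]\le2^{-\epsilon}Z_j$, because a cube has $2^D$ children. The function $\Phi(x)=x^\eta/(1+x^\eta)$ is bounded, increasing and concave, and satisfies $\Phi(x)-\Phi(2^{-\epsilon}x)\gtrsim W(x)$. Jensen's inequality gives
$$\mathbb EW(Z_j)\lesssim\mathbb E\Phi(Z_j)-\mathbb E\Phi(Z_{j+1})\qquad(j<J).$$
The sum telescopes, and $W(Z_J)\le1$.

(ii) Let $\bar\alpha$ be the $(D\kappa/2)$-envelope of the sequence in (5). Both $\bar H_i=\bar\alpha_iN_i^\kappa$ and $N_js_j$ are lacunary. By (6) and $\kappa w=1$,
$$\mu_j\lesssim\Big(\sum_i\bar\alpha_i^w\,W\big(\bar H_i/(N_js_j)\big)\Big)^{1/w}\le\sum_i\bar\alpha_i\,W\big(\bar H_i/(N_js_j)\big)^{1/w}.$$
Schur's test finishes the proof. ∎

## Appendix B. Bounds on the Stochastic Error

In this appendix the sample is a Poisson process of intensity $nf$, and
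$$\xi_\lambda=n^{-1}\sum_i\psi_\lambda(X_i)-\theta_\lambda(f).$$
Let $\Psi=\sup_\lambda\|\psi_\lambda\|_\infty$ and $Y_\lambda=n\xi_\lambda/\Psi$. The exponential formula for Poisson processes gives
$$\mathbb Ee^{\pm sY_\lambda}\le\exp\{nm_\lambda(e^s-1-s)\},\qquad s\ge0.\tag{7}$$
For $M\ge2$, put $\zeta_\lambda=|\xi_\lambda|\mathbf 1\{|Y_\lambda|>2M\}$.

**Lemma 5 (Moment Bounds).** *There is a constant $C$, independent of $M$, such that for $2\le\rho\le M$,*
$$(\mathbb E\zeta_\lambda^M)^{1/M}\le C\sqrt{Mm_\lambda/n},\qquad(\mathbb E\|\zeta_j\|_\rho^M)^{1/M}\le C\sqrt{M\|m_j\|_{\rho/2}/n}.\tag{8}$$
*Whenever $|\Delta|\le|\xi|$,*
$$\|\Delta_j\|_\rho\le\|\zeta_j\|_\rho+C\sqrt{M\|\Delta_j\|_{\rho/2}/n}.\tag{9}$$

*Proof.* Let $\mu=nm_\lambda$, which we may assume positive. Apply (7) with $s=\log(1+x/\mu)$, and use $\log(1+v)\ge2v/(2+v)$. This gives $\mathbb P(|Y_\lambda|>x)\le2(1+x/\mu)^{-x/2}$. For $x\ge2M$, Bernoulli's inequality bounds this by $2(2M\mu/x^2)^M$. Therefore
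$$\mathbb E|Y_\lambda|^M\mathbf 1\{|Y_\lambda|>2M\}\le\int_0^\infty Mx^{M-1}\min\{1,2(2M\mu/x^2)^M\}\,dx\le3(2M\mu)^{M/2}.$$
This proves the first bound in (8). The second follows from Minkowski's inequality in $L^{M/\rho}$.

At coordinates with $|Y_\lambda|\le2M$, we have $|\Delta_\lambda|\le\sqrt{2\Psi M|\Delta_\lambda|/n}$. This proves (9). ∎

**Lemma 6 (Trimming).** *There are random integers $k_j$ with $\mathbb P(k_j\ge k)\le Ce^{-ck}$ and the following property. Let $\zeta'_j$ be $\zeta_j$ with its $k_j$ largest entries set to zero. Almost surely, for all continuous increasing $F$ with $F(0)=0$ simultaneously,*
$$\sum_{\lambda\in\Lambda_j}F(\zeta'_\lambda)\le C\sum_{\lambda\in\Lambda_j}\mathbb EF(\zeta_\lambda).$$
*In particular, for fixed $M\ge\rho\ge2$,*
$$\|\zeta_j\|_\rho\lesssim\sqrt{\|m_j\|_{\rho/2}/n}+k_j\|\zeta_j\|_\infty.\tag{10}$$

*Proof.* Let $\mathcal N(\tau)=\#\{\lambda\in\Lambda_j:\zeta_\lambda>\tau\}$ for $\tau\ge0$. Its mean is finite by Chebyshev's inequality, is right-continuous, and decreases to zero. Put $C_1=e^2C_0$. For $k\ge1$, let $\tau_k$ be the least $\tau\ge0$ with $\mathbb E\mathcal N(\tau)\le k/C_1$.

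Within each of the $C_0$ families of disjoint supports, the $\zeta_\lambda$ are independent. A sum of independent indicators with mean $\mu\le x$ is at least $x$ with probability at most $(e\mu/x)^x$. Hence
$$\mathbb P(\mathcal N(\tau_k)\ge k)\le C_0e^{-k/C_0}.$$
Let $k_j$ be the largest $k$ for which this event occurs, or $0$ if there is none. It has the stated tail.

If $\mathcal N(\tau)=k>C_1\mathbb E\mathcal N(\tau)$, then $\tau\ge\tau_k$, and so $k\le k_j$. Thus $(\mathcal N(\tau)-k_j)_+\le C_1\mathbb E\mathcal N(\tau)$ for all $\tau$. Integrating against $dF(\tau)$ proves the claim. Taking $F(x)=x^\rho$ and using (8) gives (10). ∎

For a functional $U$, write
$$\overline{\mathbb E}\,U(\Delta)=\mathbb E\sup\{U(\Delta):\Delta\in\mathcal D,\ |\Delta|\le|\xi|\}.$$

**Lemma 7 (Variance).**

*(i) If $\kappa/2<x\le1/2$, then $\overline{\mathbb E}\sup_jN_j^{1/2-x}\|\Delta_j\|_{1/x}\lesssim n^{-1/2}$. On the cube this holds for $\kappa/2<x\le1$.*

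*(ii) If $A<1$ and $0\le x<\kappa/2$, then $\overline{\mathbb E}\|\Delta_j\|_{1/x}\lesssim N_j^{-A/2}n^{-1/2}$.*

*(iii) If $A\ge1$, then $\overline{\mathbb E}\sup_jN_j^{1/2}\|\Delta_j\|_\infty\lesssim\tilde n^{-1/2}$.*

*Proof.* (i) On $\mathcal D$ we have $\|\Delta_j\|_1\lesssim1$ and $\|\Delta_j\|_{1/\kappa}\le\|\Delta_j\|_p\lesssim N_j^{\kappa-1}$. By (3), $\|\Delta_j\|_w\lesssim N_j^{1/w-1}$ for $1\le w\le1/\kappa$.

Choose $M\in(1/x,2/\kappa)$. By (9), (10) and Lemma 3(i),
$$N_j^{1/2-x}\|\Delta_j\|_{1/x}\lesssim n^{-1/2}+N_j^{1/2-x}k_j\|\zeta_j\|_M .$$
By Cauchy–Schwarz and (8), the last term has mean $\lesssim n^{-1/2}N_j^{1/M-x}$, which is summable in $j$. On the cube, $\Delta_j$ has $O(N_j)$ nonzero entries, so Hölder's inequality reduces $x>1/2$ to $x=1/2$.

(ii) Choose a finite $\rho=M\in(2/\kappa,1/x]$. Apply (9), (8), Lemma 3(iii), and $\|\Delta_j\|_{\rho/2}\le\|\Delta_j\|_p\lesssim N_j^{-A}$.

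(iii) If $N_j>\tilde n$, then $N_j^{1/2}\|\Delta_j\|_\infty\lesssim N_j^{1/2-A}\le\tilde n^{-1/2}$. At the other levels, put $s_j^2=\ell^{1-\chi}N_j/n\le1$. Lemma 3(ii) gives $nm_\lambda s_j^2\le C\ell$. By (7),
$$\mathbb E[\cosh(s_jY_\lambda)-1]\le e^{nm_\lambda s_j^2}-1\le nm_\lambda e^{C\ell}.$$
The sum over all indices at these levels is at most $n^{C'}$. Jensen's inequality gives $\mathbb E\sup s_j|Y_\lambda|\lesssim\ell$, which is the claim. ∎

## Appendix C. Proof of the Lower Bound

### C.1 A testing lemma

**Lemma 8.** *For each $n$, let $g_0\ge0$ be supported in $\mathcal X$. Let $\Omega_1,\Omega_2,\dots$ be finitely many finite sets, each containing at least two functions, all of integral zero. For $\omega\in\prod_i\Omega_i$, put $h_\omega=\sum_i\omega_i$. Suppose that, uniformly in $\omega$ and $i$,*

*(a) $\int g_0+\|\theta(g_0)\|_g+\|\theta(h_\omega)\|_g\lesssim1$ and $|h_\omega|\lesssim g_0$;*

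*(b) $n\int h^2/g_0\lesssim\log|\Omega_i|$ for all $h\in\Omega_i$.*

*Then there are $f_\omega\in\mathcal P$ such that, when $\omega$ is uniform and the data come from $f_\omega$, every estimator satisfies*
$$\mathbb E\,|\theta(\hat f-f_\omega)|_*\gtrsim\min_{h\ne h'\in\Omega_i}|\theta(h-h')|_*$$
*for every $i$ and every seminorm $|\cdot|_*$.*

*Proof.* Put $f_\omega=(1-\epsilon\int g_0)f_*+\epsilon g_0+\epsilon^2h_\omega$. For a small constant $\epsilon$, this belongs to $\mathcal P$ and is at least $\epsilon g_0/2$.

Suppose $\omega$ and $\omega'$ differ only in coordinate $i$. Bounding KL by $\chi^2$ gives
$$n\,\mathrm{KL}(f_\omega,f_{\omega'})\le C\epsilon^3\log|\Omega_i|\le\tfrac1{10}\log|\Omega_i|.$$
Condition on the other coordinates. Every test for $\omega_i$ then has average error at least $1/4$, by Fano's inequality if $|\Omega_i|\ge3$ and by Pinsker's inequality if $|\Omega_i|=2$ [24]. Apply this to the test that selects the hypothesis nearest to $\hat f$ in $|\cdot|_*$. ∎

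We use the following consequence. Let $I_1,I_2,\dots$ be disjoint finite index sets, each within one level. Suppose that for each $I_k$, the members of some $\Omega_i$ are $\delta_k$-separated in $\max_{\lambda\in I_k}|\theta_\lambda|$. Lemma 8 and Jensen's inequality give
$$\mathfrak M_n\gtrsim\|\boldsymbol\delta\|_d,\tag{11}$$
where $\boldsymbol\delta$ has one entry $\delta_k$ in each $I_k$ and is zero elsewhere.

A *block* of amplitude $\delta$ is a set $\Omega_i=\{\pm\delta N_j\psi_\lambda:\lambda\in I_i\}$, where $I_i\subset\Lambda_j$ indexes mother wavelets. Consider $K$ disjoint blocks at a level with $N_j=N$. They contribute $N^AK^{1/p}\delta$ at that level to the norm in (a), and $N^BK^{1/r}\delta$ to the norm in (11). They contribute $O(N\delta)$ to $|h_\omega|$. If $g_0\gtrsim H$ on their supports, then (b) holds when $nN\delta^2/H\lesssim\log(2|I_i|)$.

### C.2 Plateaus and patches

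Fix a smooth $\varphi$ with $\mathbf 1_{[-1/2,1/2]^D}\le\varphi\le\mathbf 1_{[-1,1]^D}$. For a cube $Q$ of volume $V$, let $\varphi_Q$ be the corresponding translate and dilate, which equals 1 on $Q$.

If $N_jV\le1$, then $\varphi_Q$ has $O(1)$ nonzero coefficients at level $j$, each of size $O(V)$. Otherwise it has $O(N_jV)$ of them. By Taylor's formula, each mother coefficient is then $O(N_j^{-1}(N_jV)^{-r_0/D})$. Thus, for $V\le1$,
$$N_j^A\|\theta_j(\varphi_Q)\|_p\lesssim V^{1-A}\min\{(N_jV)^A,(N_jV)^{a-r_0/D}\}.\tag{12}$$
For $V\ge1$, the same estimates and the $O(1)$ bound on father coefficients give $\|\theta(\varphi_Q)\|_g\lesssim V$. For $g_0=\sum_iH_i\varphi_{Q_i}$, Schur's test and the triangle inequality now yield
$$\int g_0+\|\theta(g_0)\|_g\lesssim\begin{cases}\|(H_iV_i^{1-A})_i\|_q,&V_i\le1\text{ and }(V_i)\text{ lacunary},\\ \sum_iH_iV_i,&V_i\ge1.\end{cases}\tag{13}$$

A *patch* $(N,V,H)$, with $NV\ge1$ and $nH\ge N$, consists of two ingredients:

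- a summand $H\varphi_Q$ of $g_0$, where $|Q|\asymp V$;
- $K\asymp NV$ blocks with $|I_i|=1$, supported in $Q$, at a level with $N_j\asymp N$, of amplitude $\delta=\sqrt{H/(nN)}$.

We shrink cubes by a fixed factor so that they fit in $\mathcal X$. We raise levels by a fixed integer so that the supports fit in $Q$. These adjustments, and all rounding below, affect only constants.

Patches at distinct levels satisfy (b) and $|h_\omega|\lesssim g_0$, since $N\delta\le H$. It remains to check the norms in (a).

### C.3 The terms of (2)

Each patch below has $N^AK^{1/p}\delta\lesssim1$ and makes the right side of (13) bounded.

| Regime | $N$ | $V$ | $H$ | Order of $N^BK^{1/r}\delta$ |
|---|---|---|---|---|
| Parametric | $1$ | $1$ | $1$ | $n^{-1/2}$ |
| Dense | $n^{1/(2a+1)}$ | $1$ | $1$ | $n^{-t/2}$ |
| Spike ($A<1$) | $n^{1/A}$ | $1/N$ | $N^\kappa$ | $S_n$ |
| Diffuse ($\mathbb R^D$) | $1$ | $n$ | $1/n$ | $n^{-1/p_d}$ |
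| Tail ($\mathbb R^D$) | $n^{1/(p'A)}$ | $n/N$ | $N/n$ | $n^{-(a/p_d+b/p')/A}$ |

**Sparse construction ($A\ge1$).** Fix a small $\epsilon>0$. If $A>1$, let $g_0=\varphi_Q$ for a fixed cube $Q$. If $A=1$, let $g_0=\ell^{-1/q}\sum_i\varphi_{Q_i}$, with concentric cubes of volumes $\asymp1/N_i$ for $1\le N_i\le n^\epsilon$. In both cases the right side of (13) is bounded, and $g_0\gtrsim\ell^\chi$ on a cube of volume $\asymp n^{-\epsilon}$.

In that cube, use blocks with $|I_i|\asymp n^\epsilon$ and $\delta=(\tilde nN)^{-1/2}$. These satisfy (b), and there is room for order $Nn^{-2\epsilon}$ of them at a level. If all levels used have $N\lesssim\tilde n$, then $|h_\omega|\lesssim\sum\sqrt{N/\tilde n}\lesssim1$.

One block at $N=\tilde n^{1/(2A-1)}$ has $N^A\delta=1$ and gives the bound $S_n$.

Thus every term of (2) is a lower bound, for all parameters. If the parameters are infeasible, one of these terms is at least 1.

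### C.4 The critical cases

Put $\eta=\ell^{-1/q}$. In Cases 2, 3, 5 and 6, Section C.3 already gives the rate without its final logarithmic factor; in Case 2, note that $S_n=\tilde n^{-t/2}$. We may therefore ignore the positive parts in those cases. Each construction below uses $\asymp\ell$ levels.

**Case 1.** Use the patches $(N,1,1)$ for all $N\le n^{1/(2a+1)}$, sharing one plateau $g_0=\varphi_Q$. Both $\sum N\delta$ and $\sum N^AK^{1/p}\delta$ are bounded geometric sums, so (a) holds. Since $b=1/2$, each level contributes $n^{-1/2}$ to (11). This gives $n^{-1/2}\ell^{1/u}$, for every $y$.

**Case 2.** Use the sparse construction. If $b=1/2$, take one block at each level with $n^{3\epsilon}\le N\le\tilde n^{1/(2A-1)}$. The sum of $N^A\delta$ is bounded, and each level contributes $\tilde n^{-1/2}$.

If $b<1/2$ and $p<\infty$, define $K$ by $N^AK^{1/p}\delta=\eta$. Up to powers of $\ell$, $K$ equals $N$ at $N=n^{1/(2a+1)}$ and equals 1 at $N=n^{1/(2A-1)}$. Use the middle third of the levels between these two. There $1\le K\le Nn^{-3\epsilon}$ if $\epsilon$ is small. By (4), each level contributes $\eta^{1-t}\tilde n^{-t/2}$.

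**Cases 3 and 6.** Use one patch per level, with $H=\eta V^{-\kappa}$ in Case 3 and $H=1/(\ell V)$ in Case 6. Choose $V$ so that $N^A(NV)^{1/p}\delta=\eta$. This means, respectively,
$$N^{a+1/2}V^{1/p-\kappa/2}=\sqrt{\eta n},\qquad N^{a+1/2}V^{1/p-1/2}=\eta\sqrt{\ell n}.$$
Up to $O(\log\ell)$, the vector $(\log N,\log V,\log H)$ moves along a line. This line passes through the dense patch and through the spike patch (Case 3) or the tail patch (Case 6). The two patches are $\asymp\ell$ levels apart; in Case 6 this uses $p\ne2$.

Use the middle third of the levels between them. We need $NV\ge1$ and $nH\ge N$, together with $V\le1$ in Case 3 or $V\ge1$ in Case 6. Each inequality holds at both end patches, and with a polynomial margin at one of them. So each holds throughout the middle third.

The volumes are lacunary, so (13) gives the bound on $g_0$ in (a). By (4), each level contributes $\eta^{1-t}(\eta/n)^{t/2}$ in Case 3 and $\eta^{1-t}(\ell n)^{-t/2}$ in Case 6. Multiplying by $\ell^{1/u}$ gives the stated rates.

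**Case 4.** Take $\asymp\ell$ disjoint cubes with volumes $V_i\asymp1/N_i$, $1\le N_i\le n^\epsilon$. Put $H_i=\eta V_i^{-\kappa}$ and $g_0=\sum_iH_i\varphi_{Q_i}$, so that (13) applies. In every $Q_i$, use the blocks of the patch $(N,V_i,H_i)$ at every level with $n^{2\epsilon}\le N\le n^{3\epsilon}$.

Both $\|h_\omega\|_\infty$ and $\|\theta(h_\omega)\|_g$ are at most $n^{C\epsilon-1/2}$, while $g_0\gtrsim\eta$ on the cubes. So (a) holds for small $\epsilon$. Since $r=2/\kappa$ and $B=\frac12-\frac1r$, each level contributes
$$N^B\Big(\sum_iNV_i\Big(\frac{H_i}{nN}\Big)^{r/2}\Big)^{1/r}\asymp n^{-1/2}\ell^{(\kappa-1/q)/2}.$$
When $\kappa<1/q$, use the construction of Case 1 instead.

**Case 5.** Use the patches $(N,1/N,\eta N^\kappa)$ for $N\le\sqrt n$. Here (13) applies, and $N^A\delta=\sqrt{\eta N^A/n}$ has a bounded sum. Each level contributes $\sqrt{\eta/n}$.

If $q=u=\infty$, keep the same $g_0$ and choose one wavelet $\psi_{\lambda_j}$ from each patch. Use the single set
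$$\Omega_1=\{\pm\delta_jN_j\psi_{\lambda_j}\}_j,\qquad\delta_j=\sqrt{N_j^{-A}\log\ell/n}.$$
Since $|\Omega_1|\asymp\ell$, (b) holds. Since $N_j^A\delta_j\lesssim1$, (a) holds. The members of $\Omega_1$ are $\sqrt{\log\ell/n}$-separated in $\|\cdot\|_d$, and Lemma 8 applies with this norm.

**Case 7.** Choose $x_0$ with $\psi_e(x_0)\ne0$ whose coordinates are rationals with odd denominators. There is an integer $j_0\ge1$ such that $2^jx_0-x_0\in\mathbb Z^D$ whenever $j_0$ divides $j$.

Put $N_*=n^{1/(p'A)}$, a positive power of $n$. Let $v_1,\dots,v_{2n}$ be multiples of plateaus $\varphi_Q$ with $|Q|=1/N_*$, each of mass $1/n$. Center them at points $x_i\in x_0+\mathbb Z^D$, so far apart that no $S_\lambda$ meets two of their supports. Take
$$g_0=\sum_iv_i,\qquad\Omega_i=\{\pm(v_{2i}-v_{2i-1})\},\quad i\le n.$$
By (12), the norms in (a) are $\lesssim n^{1/p-1}N_*^A=1$. Also $|h_\omega|=g_0$ and $n\int h^2/g_0=2$.

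Let $j_0$ divide $j$, with $N_j\le cN_*$ for a small constant $c$. For each $i$, the function $\psi_\lambda(x)=\psi_e(2^j(x-x_{2i})+x_0)$ is a wavelet of level $j$. By continuity, $|\theta_\lambda(v_{2i})|\gtrsim1/n$. So (11) applies with $n$ entries of order $1/n$ at each of $\asymp\ell$ levels. Since $B=0$, it gives $n^{y-1}\ell^{1/u}$. ∎

## Appendix D. Proof of the Upper Bound

### D.1 Bias, and reduction to the noise

In the plane with coordinates $(x,\beta)$, let
$$G_0=(0,A),\qquad G=(1/p,A),\qquad G_1=\begin{cases}(1,a)&\text{on the cube},\\(1,0)&\text{on }\mathbb R^D.\end{cases}$$
At each of these points, $\|\Delta_j\|_{1/x}\lesssim N_j^{-\beta}$ for all $\Delta\in\mathcal D$. By (3), the same holds along the *upper line* $G_0GG_1$.

We have $B\le1-y$ and $A>1-1/p$. Feasibility therefore places $(y,B)$ strictly below the upper line. So $N_j^B\|\Delta_j\|_r\lesssim N_j^{-\epsilon}$ on $\mathcal D$, for some $\epsilon>0$. Consequently $\Gamma$ is bounded, and the levels above $J=\lceil C\ell\rceil$ contribute $O(1/n)$. We discard those levels below.

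The function $\Gamma$ is lower semicontinuous in the product topology, hence measurable. It is also subadditive. Indeed, an array $\Delta\in\mathcal D$ with $|\Delta|\le|\xi|+|\xi'|$ splits into two arrays in $\mathcal D$ dominated by $|\xi|$ and $|\xi'|$. Finally, $\Gamma=\|\cdot\|_d$ on $\mathcal D$. So if $f$ belongs to the sequence $(f_k)$,
$$d_{\mathcal F}(f,\hat f)\le2\Gamma(\hat\theta-\theta(f))+1/n.$$
The risk is the increasing limit of the risks restricted to finitely many levels, each of which is continuous in $f\in L^1$. A uniform risk bound on $(f_k)$ therefore extends to $\mathcal P$.

The event $\nu>n$ has exponentially small probability, so we may replace $\min(\nu,n)$ by $\nu$. After renaming $n/2$ as $n$, it remains to prove, in the setting of Appendix B, that
$$\overline{\mathbb E}\|\Delta\|_d\lesssim R_n .$$

### D.2 The noncritical cases

Say that the exponent $\gamma$ is *valid* at $(x,\beta)$ if
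$$\overline{\mathbb E}\|\Delta_j\|_{1/x}\lesssim N_j^{-\beta}n^{-\gamma}\quad\text{for all }j.$$
By (3) and Hölder's inequality, the valid triples $(x,\beta,\gamma)$ form a convex set. The exponent 0 is valid on the upper line. Let
$$E_0=\Big(0,\frac{1-\kappa}2\Big),\qquad E_1=\Big(\frac\kappa2,\frac{1-\kappa}2\Big),\qquad E_2=\begin{cases}(1,-\frac12)&\text{on the cube},\\(\frac12,0)&\text{on }\mathbb R^D.\end{cases}$$
The *lower line* is $E_0E_1E_2$ on the cube and $E_0E_1E_2G_1$ on $\mathbb R^D$. By Lemma 7, the exponent $1/2$ is valid on $E_0E_1E_2$, except possibly at $E_1$. On $\mathbb R^D$, convexity makes $1-x$ valid on $E_2G_1$.

Suppose $(y,B)$ lies strictly below the lower line. Then $1/2$, or on $\mathbb R^D$ possibly $1-y=1/p_d$, is valid at $(y,B+\epsilon)$ for small $\epsilon$. If $y=\kappa/2$, this follows from $\|\cdot\|_r\le\|\cdot\|_{1/x}$ with $x$ slightly larger than $y$. Summing over $j$ gives the parametric or the diffuse rate.

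The area between the two lines is covered by the following regions, obtained by joining $G$ to the other sides.

| Region | Vertices | $\gamma(x,\beta)$ |
|---|---|---|
| Sparse or spike | $G,G_0,E_0,E_1$ | $(A-\beta)/(2A-1+\kappa)$ |
| Dense | $G,E_1,E_2$, and $G_1$ on the cube | $(a+1-x-\beta)/(2a+1)$ |
| Tail ($\mathbb R^D$ only) | $G,E_2,G_1$ | $1-x-\beta/(p'A)$ |

Each listed function is affine. It equals 0 at the region's $G$-vertices and $1/2$ at its $E$-vertices. By convexity, it is valid throughout its region, except possibly on the segment $GE_1$. When $A\ge1$, we use Lemma 7(iii) for the first region instead. It gives validity on that whole closed region, with $\tilde n$ in place of $n$.

Suppose $\gamma$ is valid at both points $(y,B\pm\epsilon)$ of one region. Put $N_*=n^{-\partial\gamma/\partial\beta}$. Then
$$N_j^B\,\overline{\mathbb E}\|\Delta_j\|_r\lesssim n^{-\gamma(y,B)}\min(N_j/N_*,\,N_*/N_j)^\epsilon,\tag{14}$$
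again with $\tilde n$ in the sparse region. The sum over $j$ is bounded by the corresponding term of (2).

This handles all points strictly between the two lines, except those on $GE_1$ and, on $\mathbb R^D$, those on $GE_2$. It also handles $GE_1$ when $p=\infty$ and $GE_2$ when $p=2$, since these segments are then vertical.

If $\mathcal X=\mathbb R^D$, $p=1$, $B=0$ and $\frac12<y<1$, the tail exponent $1-y$ is valid at $(y,\epsilon)$. Summation gives the diffuse rate.

The remaining points of the lower line and of the two segments are exactly Cases 1–7.

### D.3 Cases 1, 2, 4, 5 and 7

Write $c_j=N_j^A\|\Delta_j\|_p$, so that $\|c\|_q\le2L$. For sequences indexed by $0\le j\le J$, we use
$$\|\cdot\|_u\le(J+1)^{(1/u-1/v)_+}\|\cdot\|_v.\tag{15}$$

**Case 1** follows from Lemma 7(i) and (15) with $v=\infty$.

**Case 7.** By (3), $\|\Delta_j\|_r\lesssim\|\Delta_j\|_2^{2-2y}$. Apply Lemma 7(i) with $x=1/2$, Jensen's inequality and (15).

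**Case 2.** By (3), $N_j^B\|\Delta_j\|_r\le c_j^{1-t}(N_j^{1/2}\|\Delta_j\|_\infty)^t$. Apply Lemma 7(iii), Jensen's inequality and (15) with $1/v=(1-t)/q$.

**Case 5.** Fix a finite $\rho\in(2/\kappa,r]$. Let $v\in[1,\min(u,2q)]$ be finite, and let $M=\max(v,\rho)$. By (9),
$$N_j^{A/2}\|\Delta_j\|_r\le N_j^{A/2}\|\zeta_j\|_\rho+C\sqrt{Mc_j/n}.$$
Take $l^v$ norms in $j$, and bound the expectation by the $v$-th moment. By (8), Lemma 3(iii) and (15),
$$\overline{\mathbb E}\|\Delta\|_d\le C\sqrt{M/n}\,(J+1)^{1/v-1/(2q)},$$
with $C$ independent of $v$ and $M$. Take $v=\min(u,2q)$ if this is finite, and $v=\log\ell$ otherwise.

**Case 4.** Here $r=2/\kappa$ and $B=A/2$. Take $M=2r$. By (9), (10) and Lemma 3(iii),
$$N_j^{A/2}\|\Delta_j\|_r\lesssim n^{-1/2}\ell^{(\kappa-1/q)_+/2}+k_jN_j^{A/2}\|\zeta_j\|_{2r}+\sqrt{c_j/n}.$$
The first term has $l^u$ norm $\lesssim R_n$. For the other two, put $v=\min(u,2q,r)$ and argue as in Case 5. Cauchy–Schwarz removes $k_j$, since $2v\le M$. Their contribution is $\lesssim n^{-1/2}\ell^{1/v-1/(2q)}$, and
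$$\frac1v-\frac1{2q}\le\frac1u+\frac{(\kappa-1/q)_+}2 .$$

### D.4 Cases 3 and 6

Put $\rho=1/z$, $w=\rho/2$ and $M=2\rho$. Then $0<t<1$, and $r$ lies strictly between $p$ and $\rho$. Let $v=q$ in Case 3 and $v=1$ in Case 6, and define
$$\frac1{u_0}=\frac{1-t}q+\frac t{2v}.$$
By (15), it suffices to prove $\overline{\mathbb E}\|\Delta\|_{B,r,u_0}\lesssim n^{-t/2}$.

Split the coordinates into three groups: those with $\zeta_\lambda=0$, the nonzero ones removed in Lemma 6, and the rest. In each step below, $\Delta$ denotes the restriction to one group.

**Small coefficients.** Here $\|\Delta_j\|_\infty\lesssim1/n$.

In Case 3, $\|\Delta_j\|_\rho\lesssim\sqrt{\|\Delta_j\|_p/n}$, because $\rho/2\ge p$. By (3), $N_j^B\|\Delta_j\|_r\lesssim c_j^{1-t/2}n^{-t/2}$. This has $l^{u_0}$ norm $\lesssim n^{-t/2}$.

In Case 6, the bound $\|\Delta_j\|_1\lesssim1$ gives $\|\Delta_j\|_{1/x}\lesssim n^{x-1}$ for all $x\in[0,1]$. For this group, the tail exponent is therefore valid on the whole triangle with vertices $G$, $(0,0)$ and $(1,0)$. The point $(y,B)$ is interior to this triangle, and the exponent there is $t/2$. Sum (14) over $j$.

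**Trimmed coefficients.** Here $\|\Delta_j\|_r\lesssim k_j\min(N_j^{-A},\|\zeta_j\|_\infty)$. Apply (8) and Lemma 3, bounding $\|\zeta_j\|_\infty$ by $\|\zeta_j\|_{2\rho}$ in Case 3 and by $\|\zeta_j\|_2$ in Case 6. This gives
$$\overline{\mathbb E}\|\Delta_j\|_r\lesssim\min\big(N_j^{-A},\ N_j^{-(1/2-z)}n^{-1/2}\big).$$
The number $B=(1-t)A+t(\frac12-z)$ lies strictly between $\frac12-z$ and $A$. After multiplication by $N_j^B$, these bounds decay geometrically on both sides of their crossing point. Their sum is $\lesssim n^{-t/2}$.

**Remaining coefficients.** Here $|\Delta|\le\zeta'$. We prove a pathwise bound, and may assume $\Delta\ne0$.

Let $e_j=N_j^B\|\Delta_j\|_r$. Let $\bar c$ and $\bar e$ be the $\epsilon$-envelopes of $c$ and $e$ on $\{0,\dots,J\}$, for a small constant $\epsilon$. Since $r\ne p$, there are unique $K_j,\tau_j>0$ with
$$N_j^AK_j^{1/p}\tau_j=\bar c_j,\qquad N_j^BK_j^{1/r}\tau_j=\bar e_j/2.\tag{16}$$
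Eliminating $K_j$ shows that $\log_2(\tau_{j+1}/\tau_j)=-D\gamma_0+O(\epsilon)$, where
$$\gamma_0=\frac{Ay-B/p}{y-1/p}=\frac12+\frac{z(a+1/2)}{z-1/p}.$$
In Case 3, $z<1/p$, so $\gamma_0<1/2$. In Case 6, $\gamma_0>1/2$ if $p>2$, and $\gamma_0=A/(1-2/p)<0$ if $p<2$.

For small $\epsilon$, Lemma 4 therefore applies to $s_j=n\tau_j^2$. We use it with $\eta=\frac12\min(1,|r-\rho|)$, and obtain
$$\|\mu\|_v\lesssim1.\tag{17}$$

Call $j$ a *contact level* if $e_j=\bar e_j$. At such a level, put $x_\lambda=|\Delta_\lambda|/\tau_j$. By (16),
$$\sum_{\lambda\in\Lambda_j} x_\lambda^r=2^rK_j,\qquad\|x\|_p\le K_j^{1/p}.$$
Let $F(x)=\min(x^{\rho-2\eta},x^{\rho+2\eta})$. If $p<\infty$, then $x^r\le x^p+F(x)$ for all $x\ge0$, because $r$ lies between $p$ and $\rho$. If $p=\infty$, then $x_\lambda\le1$ and $x_\lambda^r\le F(x_\lambda)$. In both cases,
$$K_j\le\sum_{\lambda\in\Lambda_j}F(x_\lambda)\le\sum_{\lambda\in\Lambda_j}F(\zeta'_\lambda/\tau_j).$$

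For every fixed $\tau>0$, the moments of orders $\rho\pm2\eta$ supplied by (8) give
$$\mathbb EF(\zeta_\lambda/\tau)\lesssim F\big(\sqrt{m_\lambda/n}\,/\tau\big).$$
Lemma 6 holds for all the functions $F(\cdot/\tau)$ simultaneously, so we may substitute the random value $\tau_j$. We obtain
$$K_j\lesssim s_j^{-w}\sum_{\lambda\in\Lambda_j}m_\lambda^wW(m_\lambda/s_j),\qquad\text{that is,}\qquad N_j^{1/2-z}K_j^z\tau_j\lesssim\sqrt{\mu_j/n}.$$
By (4) and (16), every contact level satisfies
$$e_j\lesssim n^{-t/2}\,\bar c_j^{\,1-t}\mu_j^{t/2}.$$

Finally, the maximum defining $\bar e_j$ is attained at a contact level. Indeed, a maximizer $i$ with $\bar e_i>e_i$ would contradict $\bar e_j\ge\bar e_i2^{-\epsilon|i-j|}$. So $\bar e$ is also the envelope of the restriction of $e$ to contact levels. Hölder's inequality and (17) give
$$\|e\|_{u_0}\le\|\bar e\|_{u_0}\lesssim n^{-t/2}\|\bar c\|_q^{1-t}\|\mu\|_v^{t/2}\lesssim n^{-t/2}.$$
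This completes the proof of Theorem 2. ∎
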